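\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{{\mathbbm{1}}\left\{{#1}\right\}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Pfull}{P_{\mathrm{full}}}
\newcommand{\Pmc}{P_{\mathrm{MC}}}

\title{Permutations that rarely agree\\ have the power of random permutations}
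\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permutation test can be made valid using any set of permutations, or any distribution over them. The power of such tests has been understood only for statistics of special form. For tests of independence, we determine it for every statistic that treats the observed pairs symmetrically. We prove that any fixed number of permutations, any two of which agree in a vanishing fraction of positions, act on all such statistics like independent uniformly random permutations with the same signs. The resulting test therefore has the asymptotic power of the Monte Carlo test with the same number of permutations. The condition on agreements is necessary. The result covers contiguous alternatives and, when the number of agreements is bounded, alternatives that approach independence arbitrarily slowly. We extend it to arbitrary permutation distributions, show that consistency is inherited from the full permutation test, and describe what determines the power when the permutations agree often. The statistic is not assumed to have an expansion or a limiting distribution.
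\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be paired observations in arbitrary measurable spaces, and consider testing whether $X=(X_1,\dots,X_n)$ is independent of $Y=(Y_1,\dots,Y_n)$. Write $\Scal_n$ for the permutations of $[n]=\{1,\dots,n\}$, $\Acal_n$ for the even ones, and $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. Large values of a real statistic $T(X)=T(X,Y)$ count against independence. Throughout, $T$ is \emph{symmetric}, meaning that
\[
T(x_\sigma,y_\sigma)=T(x,y)\quad\text{for all }\sigma\in\Scal_n .
\]
Correlation coefficients, rank statistics, kernel statistics, and the fit of any learning algorithm that ignores the order of its training data all have this property. Two-sample testing is the case of binary $Y_i$, with the observations listed in random order.

The two classical p-values are
\[
\Pfull=\frac1{n!}\sum_{\pi\in\Scal_n}\One{T(X_\pi)\ge T(X)},\qquad
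\Pmc=\frac{1+\sum_{m=1}^M\One{T(X_{\pi_m})\ge T(X)}}{1+M},
\]
where $\pi_1,\dots,\pi_M$ are independent and uniform on $\Scal_n$. \citet{ramdas2023} showed that the uniform distribution can be replaced by any distribution $q$ on $\Scal_n$: if $\sigma_0\sim q$ is independent of the data, then
\begin{equation}\label{eq:P}
P=\sum_{\sigma\in\Scal_n}q(\sigma)\,\One{T(X_{\sigma_0^{-1}\sigma})\ge T(X)}
\end{equation}
is a valid p-value.\footnote{With the usual composition of maps, $(x_\sigma)_\tau=x_{\sigma\tau}$. Thus $X_{\sigma_0^{-1}\sigma}$ results from applying $\sigma_0^{-1}$ to the data and then $\sigma$. This is the construction in Section~4.2 of \citet{ramdas2023}, who denote it by $X_{\sigma\circ\sigma_0^{-1}}$.} The case where $q$ is uniform on a subset $S$ goes back to \citet{hemerik2018}.

\citet{ramdas2023} left open the consistency and power of these tests. Answers have since been given for the difference in means and other asymptotically linear statistics \citep{kimkim2026}, and for quadratic statistics with particular permutations \citep{domingo2025}. These arguments depend on the form of $T$, whereas the validity of \eqref{eq:P} does not, and much of the appeal of permutation tests is that $T$ can be anything.

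The difficulty is clearest for a small set $S$, say twenty cyclic shifts. The permuted data sets are then deterministic functions of one another. Even when the order of the pairs is forgotten, two consecutive shifts of continuous data determine all the rest. There are too few permutations for a law of large numbers, and a general $T$ obeys no central limit theorem.

\subsection{Contributions}

We show that power is governed by the \emph{agreements} between permutations,
\[
\agr(\sigma,\sigma')=|\{i:\sigma(i)=\sigma'(i)\}| .
\]
Our main result, Theorem~\ref{thm:set}, says that finitely many permutations with $o(n)$ pairwise agreements are asymptotically indistinguishable, through any symmetric statistic, from independent uniform permutations with the same signs. A condition on pairs thus yields joint independence, and power calculations for the Monte Carlo test carry over to any such set. Theorem~\ref{thm:q} gives the analogue for an arbitrary $q$, with a necessary and sufficient condition. Theorem~\ref{thm:cons} transfers consistency and separation rates from the full test. Theorem~\ref{thm:venn} removes the assumption that agreements are rare.

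All four results are asymptotic. The proofs give no useful rate of convergence for Theorems~\ref{thm:set}, \ref{thm:q} and~\ref{thm:venn}.

\section{The power of a generalized permutation test}\label{sec:main}

The sample spaces, the law of the data, the statistic and the permutations may all change with $n$. Call a law of $(X,Y)$ \emph{null} if it is invariant under separate permutations of $X$ and of $Y$. We work under either of two conditions. In the second, $\kappa$ is a measure of agreement that each theorem will specify.
\begin{itemize}
\item[(A)] The pairs $(X_i,Y_i)$ are exchangeable, and the law of $(X,Y)$ is contiguous to a sequence of null laws.
\item[(B)] The pairs are i.i.d., with a density $p$ relative to the product of their two marginals, and $(1+\kappa)\|p-1\|_\infty^2\to0$.
\end{itemize}
Condition (A) includes the null hypothesis and Pitman alternatives. For bounded $\kappa$, condition (B) allows $p\to1$ at any speed.

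\subsection{Testing with a fixed set of permutations}

Let $\ord(t_0,\dots,t_M)$ record the relative order of $M+1$ real numbers, including ties.

\begin{theorem}\label{thm:set}
Fix $M$. Let $\tau_0=\Id,\tau_1,\dots,\tau_M\in\Scal_n$ satisfy $\agr(\tau_j,\tau_{j'})\le\kappa$ for $j\ne j'$, where $\kappa=o(n)$. Independently of each other and of the data, draw $\tau_j^*$ uniformly from the permutations with the same sign as $\tau_j$. Under (A) or (B), for every sequence of symmetric statistics,
\[
\dtv\Big(\ord\big(T(X),T(X_{\tau_1}),\dots,T(X_{\tau_M})\big),\ \ord\big(T(X),T(X_{\tau_1^*}),\dots,T(X_{\tau_M^*})\big)\Big)\to0 .
\]
\end{theorem}

The proofs are in Sections~\ref{sec:rematch} and~\ref{sec:proofs}. We first draw some consequences. Let $P_+$ and $P_-$ be the fractions of even and of odd permutations $\pi$ with $T(X_\pi)\ge T(X)$, so that $\Pfull=(P_++P_-)/2$.

\begin{corollary}\label{cor:power}
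For every $M$ and $\epsilon>0$ there is $\delta>0$ with the following property. Let $n\ge1/\delta$, and let $q$ be uniform on $M+1$ permutations, no two of which agree anywhere. If the pairs are i.i.d.\ with $\|p-1\|_\infty\le\delta$, then for every symmetric $T$ and every $\alpha$,
\[
\big|\PP{P\le\alpha}-\PP{\Pmc\le\alpha}\big|\le\epsilon+\tfrac M2\,\E|P_+-P_-| .
\]
\end{corollary}
\begin{proof}
Condition on $\sigma_0$ and apply Theorem~\ref{thm:set} to the permutations $\sigma_0^{-1}\sigma$. The theorem holds along arbitrary sequences, so its convergence is uniform. Given the data, the indicators $\One{T(X_{\tau_j^*})\ge T(X)}$ are independent with means $P_\pm$, while those in $\Pmc$ are independent with mean $\Pfull$. Now couple the two collections.
\end{proof}

\paragraph{Cyclic shifts.} The shifts $i\mapsto i+j \pmod n$, for $j=0,\dots,M$, never agree. If $M+1$ divides $n$, we may instead shift by the multiples of $n/(M+1)$. These form a group, so $\sigma_0$ drops out of \eqref{eq:P}. We obtain an exactly valid test that uses no random numbers, evaluates $T$ only $M+1$ times, and satisfies Corollary~\ref{cor:power}.

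\paragraph{Nonparametric alternatives.} The neighborhood of independence in Corollary~\ref{cor:power} does not shrink with $n$. This matters because the detection boundary over a H\"older class lies much farther from the null than $n^{-1/2}$, so individual alternatives on it are not contiguous. If the marginal densities are bounded below, these alternatives still satisfy $\|p-1\|_\infty\to0$. The corollary then transfers the entire limiting power curve, including its constants.

\paragraph{The role of the sign.} The term $\E|P_+-P_-|$ is zero whenever two of the $X_i$ or two of the $Y_i$ are equal, as in every two-sample problem. It tends to zero if the permutation distribution of $T$ has a continuous limit and one transposition has a negligible effect on $T$. It cannot be omitted in general, since $T$ could be the sign of the permutation relating the ranks of $X$ to the ranks of $Y$. It can, however, always be removed by design. Multiply each element of $S$ by the transposition $(1\,2)$ with probability $1/2$, independently. This adds at most two agreements per pair and makes the signs independent and fair. Theorem~\ref{thm:set} then gives $\dtv(P,\Pmc)\to0$ for every symmetric $T$.

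\subsection{Testing with an arbitrary distribution}

For a general $q$, we count agreements between distinct draws:
\[
\kappa(q)=\sum_{\sigma\ne\sigma'}q(\sigma)q(\sigma')\agr(\sigma,\sigma').
\]
The uniform distribution on $\Scal_n$ has $\kappa(q)\le1$. The benchmark keeps the weights of $q$ and replaces its permutations by random ones. Given $\sigma_0$, draw independent $\pi_\sigma$, each uniform among the permutations with the sign of $\sigma_0^{-1}\sigma$, and set
\[
P^*=q(\sigma_0)+\sum_{\sigma\ne\sigma_0}q(\sigma)\,\One{T(X_{\pi_\sigma})\ge T(X)} .
\]
Given $\sigma_0$ and the data, this is a weighted sum of independent Bernoulli variables with means $P_\pm$.

\begin{theorem}\label{thm:q}
Suppose that $\kappa(q)=o(n)$, and that (A) holds or (B) holds with $\kappa=\kappa(q)$. Then for every sequence of symmetric statistics and every continuous $\phi:[0,1]\to\mathbb{R}$,
\[
\E\phi(P)-\E\phi(P^*)\to0 .
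\]
If $\kappa(q)/n\not\to0$, this conclusion fails for some symmetric statistic and some null law.
\end{theorem}

If in addition $\max_\sigma q(\sigma)\to0$ and $\E|P_+-P_-|\to0$, then $P^*-\Pfull\to0$ in probability. In that case $P$ has the same limiting laws as the full permutation p-value, so the test neither loses power nor becomes conservative. The next example proves the converse and shows that frequent agreements cost power.

\begin{example}\label{ex:nec}
Let all $X_i$ and $Y_i$ be independent and uniform on $[0,1]$. Let $I$ be the index of the largest $Y_i$, and take $T=X_I$. Then $T(X_\tau)=T(X)$ if $\tau(I)=I$, and otherwise $T(X_\tau)>T(X)$ with probability $1/2$. Since $I$ is uniform, for $n\ge3$,
\[
\E P-\E P^*=\frac{\kappa(q)-\big(1-\sum_\sigma q(\sigma)^2\big)}{2n}.
\]
Now let $q$ be uniform on $M+1$ permutations, take $\alpha=1/(M+1)$, and condition the data on the event $X_I\ge1-\beta$. For fixed $\beta>0$ this alternative satisfies (A). The Monte Carlo test has power at least $1-M(\beta+1/n)$. The test \eqref{eq:P} cannot reject if $\sigma(I)=\sigma_0(I)$ for some $\sigma\ne\sigma_0$ in the set, so its power is at most $1-\kappa(q)/n$. Taking $\beta$ small shows that $o(n)$ agreements are necessary for Monte Carlo power.
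\end{example}

\subsection{Consistency}

Under strong dependence a statistic can detect the structure of the permutations, as the following example shows.

\begin{example}
Let $X_i=Y_i$ be i.i.d.\ and continuous, and let $T$ count the pairs $(x,y)$ in the sample for which $(y,x)$ is also in the sample. Then $\Pfull\to0$. If $q$ is uniform on a group of involutions, then $P=1$, even when no two of them agree.
\end{example}

A bound on the dependence rules this out. For a density $p$ as in (B), let $\chi^2=\|p-1\|_2^2$, with the norm taken under the product of the marginals, and let $\rho$ be the maximal correlation of $X_1$ and $Y_1$.

\begin{theorem}\label{thm:cons}
Let the pairs be i.i.d., and suppose that $\kappa(q)$, $\chi^2$ and $1/(1-\rho)$ are bounded. For every sequence of symmetric statistics, if $\Pfull\to0$ in probability, then $P-q(\sigma_0)\to0$ in probability.
\end{theorem}

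Note that $P\ge q(\sigma_0)$ always, and that the conditions on $p$ hold if it is bounded away from zero and infinity. Since the alternative may depend on $n$, the theorem transfers separation rates. Any rate attained by the full test at every fixed level and power, over a class of such alternatives, is attained with the same statistic by any $\lceil1/\alpha\rceil$ permutations that never agree.

\subsection{Permutations that agree often}

Finally, let $\sigma_0,\dots,\sigma_M$ be arbitrary. View each as a perfect matching with edges $(i,\sigma_j(i))$, and form the Venn diagram of these $M+1$ sets of edges. The region indexed by a nonempty $J\subseteq\{0,\dots,M\}$ corresponds to
\[
V_J=\{i:\ \sigma_j(i)\text{ takes one value for all }j\in J,\text{ and other values for }j\notin J\}.
\]
For each $j$, the sets $V_J$ with $J\ni j$ partition $[n]$. Write $\Scal(V)$ and $\Acal(V)$ for the permutations and the even permutations supported on $V$. Fix any sequence $N_n\to\infty$. Draw independent $\xi_J$, uniform on $\Acal(V_J)$ if $|V_J|\ge N_n$ and equal to $\Id$ otherwise, and put
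\[
\tilde\sigma_j=\sigma_j\prod_{J\ni j}\xi_J .
\]
In words, every large region is re-matched at random, keeping its endpoints and its sign.

\begin{theorem}\label{thm:venn}
Fix $M$, and suppose that $n-\agr(\sigma_j,\sigma_{j'})\to\infty$ for $j\ne j'$. Under (A), for every sequence of symmetric statistics,
\[
\dtv\Big(\ord\big(T(X_{\sigma_0^{-1}\sigma_j})\big)_{j=0}^M,\ \ord\big(T(X_{\tilde\sigma_0^{-1}\tilde\sigma_j})\big)_{j=0}^M\Big)\to0 .
\]
\end{theorem}

The construction treats all indices alike, so the theorem applies whichever permutation is drawn as $\sigma_0$. A large region therefore affects the asymptotic power only through its two sets of endpoints and its sign. Beyond this information, the cycle types of the permutations and the group they generate are irrelevant.

\section{Re-matching one permutation}\label{sec:rematch}

Say that $f(x,y)$ is \emph{symmetric on} $V\subseteq[n]$ if $f(x_h,y_h)=f(x,y)$ for all $h\in\Scal(V)$. Define
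\[
(\Av_Vf)(x,y)=\E f(x,y_\xi),\qquad \xi\text{ uniform on }\Acal(V).
\]
If $f$ is symmetric on $V$, then $\Av_Vf(x,y)=\E f(x_\xi,y)$. The operator $\Av_V$ preserves symmetry on $V$ and on any set disjoint from $V$. The following statement underlies Theorems~\ref{thm:set}, \ref{thm:q} and~\ref{thm:venn}.

\begin{proposition}\label{prop:rematch}
For all $M,\ell\ge1$ and $\epsilon>0$ there is $\delta>0$ such that the following holds. Let $\tau_0,\dots,\tau_M\in\Scal_n$, and let $V\subseteq[n]$ have $|V|\ge1/\delta$. Assume that
\begin{itemize}
\item[(i)] at most $\delta|V|$ points $i\in V$ have $\tau_j(i)=\tau_0(i)$ for some $j\ge1$;
\item[(ii)] the law of $(X,Y)$ is invariant under permuting $Y$ on $V$, and under permuting $X$ on $\bigcup_j\tau_jV$;
\item[(iii)] $f_0,\dots,f_M$ take values in $[-1,1]$, $f_0$ is symmetric on $V$, and $f_1,\dots,f_M$ are symmetric on each part of a partition of $V$ into at most $\ell$ parts.
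\end{itemize}
Then
\[
\bigg|\E\Big[(f_0-\Av_Vf_0)(X_{\tau_0},Y)\prod_{j=1}^Mf_j(X_{\tau_j},Y)\Big]\bigg|\le\epsilon .
\]
\end{proposition}

We first prove a special case, in which the permutations form a group of involutions. The Cauchy--Schwarz inequality then reduces all other cases to it.

\subsection{Tools}

For a partition $\lambda$ of $N$, let $r_\lambda$ be the corresponding irreducible character of $\Scal_N$ divided by its dimension. Let $d(\lambda)=N-\max(\lambda_1,\lambda_1')$, where $\lambda_1$ and $\lambda_1'$ are the lengths of the first row and column. Only the trivial and sign characters have $d(\lambda)=0$. Let $\fix(\tau)$ be the number of fixed points of $\tau$. We use three known results.

\begin{itemize}
\item[(F1)] \citet[Theorem 1]{roichman1996}. There are absolute constants $c_0>0$ and $q_0<1$ such that, for $N>4$,
\[
|r_\lambda(\tau)|\le\max\{1-d(\lambda)/N,\ q_0\}^{c_0(N-\fix(\tau))}.
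\]
\item[(F2)] \citet{pp2020}. There is an absolute constant $C_0$ such that $r_\lambda(\tau)\le(\fix(\tau)+C_0)/N$ whenever $d(\lambda)\ge1$.\footnote{See Propositions 2.3 and 2.4 and Table 1 of arXiv:1804.02776. For large $N$, the maximum over such $\lambda$ is $(\fix(\tau)-1)/(N-1)$ if $\fix(\tau)\ge2$. Otherwise it is attained by one of eight explicit characters, each of which has ratio $O(1/N)$. Small $N$ are absorbed in $C_0$.}
\item[(F3)] \citet[Theorem 1]{bklm2024}. Let $\nu$ be a distribution on a product $\Sigma_1\times\dots\times\Sigma_K$ of finite sets. Suppose that any maps $\psi_k$ from $\Sigma_k$ to an abelian group, with $\sum_k\psi_k(z_k)=0$ on the support of $\nu$, are all constant. Then for each $\epsilon>0$ there is $\delta>0$ such that, for all large $n'$ and all $F_k:\Sigma_k^{n'}\to[-1,1]$,
\[
\Big|\E_{\nu^{\otimes n'}}\prod_kF_k(z_k)\Big|\ge\epsilon\quad\Longrightarrow\quad\Stab_{1-\delta}(F_k)\ge\delta\ \text{ for every }k .
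\]
Here $\Stab_{1-\delta}(F)=\E[F(z)F(z')]\ge0$, where $z'$ is obtained by resampling each coordinate of $z$ independently with probability $\delta$.
\end{itemize}

Extend a function $f$ on $\Acal_N$ by zero to $\Scal_N$, and decompose it into isotypic components $f_\lambda$. We scale norms so that $\sum_\lambda\|f_\lambda\|^2=\|f\|^2$ is the mean square of $f$ on $\Acal_N$. If $f$ has mean zero, then $f_\lambda=0$ when $d(\lambda)=0$. Write $R_\xi f(\pi)=f(\pi\xi)$. Let $\xi$ be a random even permutation whose law is invariant under conjugation by some odd permutation, and let $b$ be independent and uniform on $\Acal_N$. Then the law of $b\xi b^{-1}$ is invariant under all conjugations, so Schur's lemma gives
\begin{equation}\label{eq:schur}
\E R_{b\xi b^{-1}}f=\sum_\lambda\E[r_\lambda(\xi)]\,f_\lambda .
\end{equation}

\begin{lemma}\label{lem:pair}
Let $a,b$ be independent and uniform on $\Acal_N$, and let $f,f'$ be real functions on $\Acal_N$, where $f$ has mean zero.
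\begin{itemize}
\item[(a)] Let $W_1,\dots,W_k\subseteq[N]$ be disjoint sets of size at least $3$ that leave $u$ points uncovered. For $\xi$ uniform on $\prod_i\Acal(W_i)$,
\[
\E_{a,b}\big(\E_\xi f(a\xi b^{-1})\big)^2\le\frac{u+k+C_0}{N}\,\|f\|^2 .
\]
\item[(b)] If $\eta$ is an even involution without fixed points, then
\[
|\E f(ab^{-1})f'(a\eta b^{-1})|\le\sqrt{(2+C_0)/N}\;\|f\|\,\|f'\| .
\]
\end{itemize}
\end{lemma}
\begin{proof}
In (a), the left side equals $\langle f,\E R_{b\xi b^{-1}}f\rangle$, and $\E\fix(\xi)=u+k$. Apply \eqref{eq:schur} and (F2). In (b), the expectation is $\langle f,\E R_{b\eta b^{-1}}f'\rangle$, and $\eta$ commutes with a transposition. If $\eta_1,\eta_2$ are independent uniform conjugates of $\eta$, then $r_\lambda(\eta)^2=\E r_\lambda(\eta_1\eta_2)$ and $\E\fix(\eta_1\eta_2)=N/(N-1)\le2$. Apply \eqref{eq:schur} and (F2) again.
\end{proof}

\subsection{A group of involutions}

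Fix $K=2^s$ with $s\ge2$, and put $m=8K^2$. Let $\Gamma\cong(\Z/2\Z)^s$ act freely on a finite set. Every $\gamma\ne\Id$ in $\Gamma$ is then an involution without fixed points, and it is even on each orbit. We write $c^\gamma=\gamma c\gamma$.

\begin{proposition}\label{prop:cube}
Let $N\to\infty$ through multiples of $m$, let $\Gamma$ act freely on $[N]$, and let $a,b$ be independent and uniform on $\Acal_N$. Uniformly over functions $f_\gamma:\Acal_N\to[-1,1]$ such that $f_{\Id}$ has mean zero,
\[
\E\prod_{\gamma\in\Gamma}f_\gamma(a\gamma b^{-1})\to0 .
\]
\end{proposition}

The next lemma verifies the hypothesis of (F3).

\begin{lemma}\label{lem:abelian}
Let $\Gamma$ act freely on $[m]$, and let $\psi_\gamma$, $\gamma\in\Gamma$, be maps from $\Acal_m$ to an abelian group. If $\sum_\gamma\psi_\gamma(a\gamma b^{-1})=0$ for all $a,b\in\Acal_m$, then every $\psi_\gamma$ is constant.
\end{lemma}
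\begin{proof}
Extend $\psi_\gamma$ additively to the group ring $\Z[\Acal_m]$, and define the two-sided ideals
\[
\Ical_\gamma=\{z:\psi_\gamma(azb)=0\text{ for all }a,b\in\Acal_m\},\qquad\Ical=\bigcap_\gamma\Ical_\gamma .
\]
Let $\varphi_\gamma:\Z[\Acal_m\times\Acal_m]\to\Z[\Acal_m]$ be the additive map with $\varphi_\gamma(u,v)=u\gamma v^{-1}$. By hypothesis, $\sum_\gamma\psi_\gamma(a\varphi_\gamma(\zeta)b)=0$ for every $\zeta$. Hence
\begin{equation}\label{eq:rule}
\varphi_\gamma(\zeta)\in\Ical\text{ for all }\gamma\ne\Id\quad\Longrightarrow\quad\varphi_{\Id}(\zeta)\in\Ical_{\Id}.
\end{equation}
For a five-element set $B$, let $I_B$ be the additive span of $\{1-c:c\in\Acal(B)\}$. The quotient $I_B/I_B^2$ is the abelianization of $\Acal_5$, so $I_B^2=I_B$. Consider the claim
\[
(H_d):\qquad I_{B_1}\cdots I_{B_d}\subseteq\Ical\quad\text{for all disjoint five-element sets }B_1,\dots,B_d .
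\]
By conjugation, it suffices to check one choice of the sets. It also suffices to check containment in $\Ical_{\Id}$, because the hypothesis is preserved when $(\psi_\gamma)$ is replaced by $(\psi_{\gamma\gamma_0})$ for any $\gamma_0\in\Gamma$. There are $8K$ orbits, so we can choose $K-1$ disjoint five-element sets whose union meets each orbit at most once.

We first prove $(H_{K-1})$. Index the chosen sets by $\gamma\ne\Id$, pick $c_\gamma\ne\Id$ in $\Acal(B_\gamma)$, and let
\[
\zeta=\prod_{\gamma\ne\Id}\big(1-(c_\gamma^\gamma,c_\gamma)\big).
\]
The factors commute, and $\varphi_\gamma(uc^\gamma,vc)=\varphi_\gamma(u,v)$. Thus $\varphi_\gamma(\zeta)=0$ for $\gamma\ne\Id$, and \eqref{eq:rule} shows that $\Ical_{\Id}$ contains $\prod_\gamma(1-e_\gamma)$, where $e_\gamma=c_\gamma^\gamma c_\gamma^{-1}$. The element $e_\gamma$ lies in $G_\gamma=\Acal(\gamma B_\gamma)\times\Acal(B_\gamma)$, and these groups have disjoint supports. Both components of $e_\gamma$ are nontrivial, so its normal closure in $G_\gamma\cong\Acal_5\times\Acal_5$ is all of $G_\gamma$. The two-sided ideal of $\Z[G_\gamma]$ generated by $1-e_\gamma$ therefore contains $I_{B_\gamma}$. This gives $(H_{K-1})$.

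Next suppose that $(H_{d+1})$ holds, where $1\le d\le K-2$. Use $d$ of the chosen sets, take $c_j\in\Acal(B_j)$ and $c\in\Acal(B_d)$, and let $\zeta=(1-(1,c^{-1}))\prod_{j\le d}(1-(c_j,1))$. Then
\[
\varphi_\gamma(\zeta)=(1-c_1)\cdots(1-c_d)(1-c^\gamma)\,\gamma .
\]
For $\gamma\ne\Id$ the set $\gamma B_d$ is disjoint from $B_1,\dots,B_d$, so this element lies in $\Ical$. By \eqref{eq:rule}, $I_{B_1}\cdots I_{B_{d-1}}I_{B_d}^2\subseteq\Ical_{\Id}$, which gives $(H_d)$.

By induction $(H_1)$ holds. Each $\psi_\gamma$ is then invariant under multiplication by $3$-cycles, and these generate $\Acal_m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Let $c$ be a uniformly random $3$-cycle, and define $L=N(1-\E_cR_c)$. This operator commutes with every $R_\xi$, and acts on the $\lambda$-component by $\mu_\lambda=N(1-r_\lambda(c))$. By (F1), $\mu_\lambda$ is at least a positive absolute constant when $d(\lambda)\ge1$. Also,
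\begin{equation}\label{eq:mu}
\mu_\lambda\le6d(\lambda).
\end{equation}
Indeed, by the branching rule the representation $\lambda$ has a unit vector $v$ fixed by $\Acal_{N-d(\lambda)}$. We have $r_\lambda(c)=\E_c\langle v,cv\rangle$, and $c$ lies outside this subgroup with probability at most $3d(\lambda)/N$.

\medskip\noindent\emph{Step 1: smoothing.} Fix $\epsilon>0$. We show that for some $t>0$, replacing any one $f_\gamma$ by $e^{-tL}f_\gamma$ changes the expectation by at most $4\epsilon+o(1)$.

Split $[N]$ into $\Gamma$-invariant blocks of size $m$, and let $\mathcal H$ be the product of the alternating groups of the blocks. Replace $(a,b)$ by $(au,bv)$, with $u,v$ independent and uniform on $\mathcal H$. Given $a,b$, the tuple $(u\gamma v^{-1})_{\gamma\in\Gamma}$ consists of $N/m$ independent copies of a distribution $\nu$ on $\Acal_m^K$. By Lemma~\ref{lem:abelian}, (F3) applies to $\nu$. Let $\delta$ be the constant it provides.

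Put $g=(f_\gamma-e^{-tL}f_\gamma)/2$, so that $|g|\le1$. By (F3) and Markov's inequality, the expectation with $g$ in place of $f_\gamma$ is at most
\begin{equation}\label{eq:stab}
\epsilon+\delta^{-1}\E_{a,b}\Stab_{1-\delta}\big(z\mapsto g(azb^{-1})\big)=\epsilon+\delta^{-1}\sum_\lambda\E[r_\lambda(\xi)]\,\|g_\lambda\|^2
\end{equation}
in absolute value. Here $\xi\in\mathcal H$ is, independently on each block, uniform with probability $\delta$ and the identity otherwise, and the equality is \eqref{eq:schur}. With probability tending to one, $\xi$ moves at least $\delta N/2$ points. By (F1), the terms with $d(\lambda)>d$ contribute at most $e^{-c_0\delta d/2}+o(1)$ to the sum. By \eqref{eq:mu}, the other terms contribute at most $6td$. Choose $d$, and then $t$, so that $e^{-c_0\delta d/2}+6td\le\epsilon\delta$. Then \eqref{eq:stab} is at most $2\epsilon+o(1)$, as claimed.

It is therefore enough to prove the proposition when each $f_\gamma$ with $\gamma\ne\Id$ has the form $f=e^{-tL}f^0$, with $|f^0|\le1$ and $t$ fixed. Implied constants may now depend on $K$ and $t$. Such a function satisfies
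\begin{equation}\label{eq:smooth}
\|Lf\|\le1/t,\qquad\mathcal E(f):=N\,\E_c(R_cf-f)^2\le1/t\quad\text{pointwise}.
\end{equation}
The first bound is spectral. For the second, put $h_w=e^{-(t-w)L}f^0$. Then
\[
\frac{d}{dw}e^{-wL}(h_w^2)=e^{-wL}\mathcal E(h_w)\ge\mathcal E(e^{-wL}h_w)=\mathcal E(f),
\]
by Jensen's inequality and because $e^{-wL}$ commutes with $R_c$. Now integrate over $0\le w\le t$.

\medskip\noindent\emph{Step 2: summation by parts.} Write $\pi_\gamma=a\gamma b^{-1}$, $Z_\gamma=f_\gamma(\pi_\gamma)$ and $\Phi=\prod_{\gamma\ne\Id}Z_\gamma$. For a $3$-cycle $c$, define commuting unitary operators of order three by
\[
SF(a,b)=F(ac,b),\qquad UF(a,b)=F(a,bc).
\]
Solve $Lg=f_{\Id}$ with $g$ of mean zero, so that $\langle g,Lg\rangle=O(1)$. Put $G(a,b)=g(ab^{-1})$ and $G_c=(2-S-S^{-1})G$. Since $S^3=1$, we have $(2-S-S^{-1})^2=3(2-S-S^{-1})$. Together with $SUG_c=G_c$, this gives
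\[
\E_cG_c=\frac2NZ_{\Id},\qquad\E_c\|G_c\|^2=\frac6N\langle g,Lg\rangle,\qquad(1-S^{-1})(1-U^{-1})G_c=3G_c .
\]
Consequently, writing $D=(1-S)(1-U)$,
\begin{equation}\label{eq:parts}
|\E Z_{\Id}\Phi|=\frac N6\big|\E_c\langle G_c,D\Phi\rangle\big|=O(\sqrt N)\,\big(\E_c\|D\Phi\|^2\big)^{1/2}.
\end{equation}
We will show that $\E_c\|D\Phi\|^2=O(N^{-3/2})$, which completes the proof.

Fix $c$, with support $C$. From now on $\gamma,\gamma'\ne\Id$. The permutations $\pi_\gamma$ and $b$ are independent and uniform. The operator $S$ multiplies $\pi_\gamma$ on the right by $c_1=bc^\gamma b^{-1}$, and $U$ multiplies it on the right by $c_2=bc^{-1}b^{-1}$. By \eqref{eq:smooth}, the variables
\[
A_\gamma=((1-S)Z_\gamma)^2,\qquad B_\gamma=((1-U)Z_\gamma)^2
\]
have mean $O(1/N)$. They are bounded by $4$, so their second moments are also $O(1/N)$. In particular $\|D\Phi\|^2=O(1/N)$ for every $c$. The probability that $C$ has two points in one $\Gamma$-orbit is $O(1/N)$, so these $c$ contribute $O(N^{-2})$. Assume henceforth that $C$ meets three different orbits.

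On the cube $[-1,1]^{K-1}$, the product of the coordinates has first and second partial derivatives bounded by one. The mean value theorem therefore gives
\begin{equation}\label{eq:product}
|D\Phi|\le(2K+1)\sum_\gamma|DZ_\gamma|+\sum_{\gamma,\gamma'}\sqrt{A_\gamma B_{\gamma'}} .
\end{equation}

\medskip\noindent\emph{Step 3: terms involving one $\gamma$.} The pair $(c_1,c_2)$ is a uniform pair of disjoint $3$-cycles, independent of $\pi_\gamma$. With $Q_c=2-R_c-R_c^{-1}$, we have
\[
\|DZ_\gamma\|^2=\E\langle Q_{c_1}f_\gamma,Q_{c_2}f_\gamma\rangle .
\]
For independent $c_1,c_2$, the right side would be $4\|Lf_\gamma\|^2/N^2$. Independent $3$-cycles intersect with probability at most $9/N$. Given that they do, each is still uniform, and $\E_c\|Q_cf_\gamma\|^2=6\langle f_\gamma,Lf_\gamma\rangle/N$. Hence $\|DZ_\gamma\|^2=O(N^{-2})$. The same comparison with independent cycles, together with the pointwise bound in \eqref{eq:smooth}, gives $\E A_\gamma B_\gamma=O(N^{-2})$.

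\medskip\noindent\emph{Step 4: terms involving $\gamma\ne\gamma'$.} Write $A=A_\gamma$ and $B=B_{\gamma'}$. Then $A$ is a function of $\pi_\gamma$ and the restriction $a|_C$, and $B$ is a function of $\pi_{\gamma'}$ and $b|_C$. Let $O=\Gamma C$, a set of $3K$ points, and let $A',B'$ be the conditional expectations of $A,B$ given $(a|_O,b|_O)$. Under this conditioning, $a=a_0u$ and $b=b_0v$, with $u,v$ independent and uniform on $\Acal(O^c)$. Moreover, $A$ and $B$ are functions of $u\gamma v^{-1}$ and $u\gamma'v^{-1}$, where $\gamma,\gamma'$ are restricted to $O^c$. Lemma~\ref{lem:pair}(b) with $\eta=\gamma\gamma'$, followed by Cauchy--Schwarz, gives
\[
|\E AB-\E A'B'|=O(N^{-1/2})\,\|A\|\,\|B\|=O(N^{-3/2}).
\]

Next let $A''=\E[A\mid a|_C,\,b|_{\gamma C}]$. Put $\tilde b=b\gamma$, so that $\pi_\gamma=a\tilde b^{-1}$ and we are conditioning on $(a|_C,\tilde b|_C)$. Under this conditioning, $a=a_0u$ and $\tilde b=b_0v$, with $u,v$ uniform on $\Acal(C^c)$. We can write $A=f(uv^{-1})$, and then $A'=\E_\xi f(u\xi v^{-1})$ with $\xi$ uniform on $\Acal(O^c)$. Lemma~\ref{lem:pair}(a) gives $\|A'-A''\|=O(N^{-1/2})\|A\|$. In the same way, $B''=\E[B\mid a|_{\gamma'C},\,b|_C]$ satisfies $\|B'-B''\|=O(N^{-1/2})\|B\|$.

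Finally, $C$ is disjoint from $\gamma C$ and from $\gamma'C$. The joint law of $(a|_C,b|_{\gamma C})$ and $(a|_{\gamma'C},b|_C)$ therefore has density at most $1+O(1/N)$ relative to the product of their laws. As $A'',B''\ge0$, we obtain $\E A''B''=O(\E A\,\E B)=O(N^{-2})$.

Altogether $\E AB=O(N^{-3/2})$. With Step 3 and \eqref{eq:product}, this gives the bound required in \eqref{eq:parts}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rematch}}

We may assume $M\ge2$, by repeating $\tau_1$ with the constant function $1$. Let $r$ be a large integer, to be chosen in terms of $M,\ell,\epsilon$. Call a nonempty set $W\subseteq V$ \emph{separated} if
\begin{itemize}
\item $W$ lies in one part of the partition in (iii), and $2^r$ divides $|W|$;
\item $\tau_0W$ is disjoint from $\tau_jW$ for every $j\ge1$;
\item for $j,j'\ge1$, the maps $\tau_j,\tau_{j'}$ either coincide on $W$ or send it to disjoint sets.
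\end{itemize}

\noindent\emph{Step 1: one separated set.} Let $W$ be separated, and let $f$ be symmetric on $W$ with $|f|\le1$. Put $g=(f-\Av_Wf)/2$. We show that
\begin{equation}\label{eq:oneset}
\bigg|\E\Big[g(X_{\tau_0},Y)\prod_{j\ge1}f_j(X_{\tau_j},Y)\Big]\bigg|\le\epsilon_r,
\end{equation}
where $\epsilon_r$ depends only on $M$ and $r$, and $\epsilon_r\to0$ as $r\to\infty$.

Let $\Gamma_0\cong(\Z/2\Z)^r$ act freely on $W$. For $j\ge1$ and $h\in\Gamma_0$, define
\[
\Theta_j^h(x,y)=(x_{\tau_jh\tau_j^{-1}},\,y_h).
\]
These are $M$ commuting actions of $\Gamma_0$, and they preserve the law of $(X,Y)$. The function $f_j(x_{\tau_j},y)$ is invariant under $\Theta_j$. Apply $\Theta_1^{h_1}\cdots\Theta_M^{h_M}$ to the data, with $h_1,\dots,h_M$ independent and uniform on $\Gamma_0$. The $j$th factor in \eqref{eq:oneset} then does not depend on $h_j$, so it can be eliminated by applying Cauchy--Schwarz in $h_j$. Doing this for each $j$, and using invariance once more, bounds the $2^M$th power of the left side of \eqref{eq:oneset} by
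\begin{equation}\label{eq:box}
\E\prod_{\omega\in\{0,1\}^M}g(X_{\rho_\omega\tau_0},Y_{h_\omega}),\qquad h_\omega=\prod_jh_j^{\omega_j},\quad\rho_\omega=\prod_j\tau_jh_j^{\omega_j}\tau_j^{-1}.
\end{equation}

Now replace $(X,Y)$ by $(X_{\tau_0a\tau_0^{-1}},Y_b)$, with $a,b$ independent and uniform on $\Acal(W)$. This does not change the law of the data. The permutation $\rho_\omega$ fixes $\tau_0W$ pointwise, so it commutes with $\tau_0a\tau_0^{-1}$. Since $g$ is symmetric on $W$, the factor indexed by $\omega$ becomes
\[
g(X_{\rho_\omega\tau_0a},Y_{bh_\omega})=g_\omega(ah_\omega b^{-1}),\qquad\text{where }\ g_\omega(w)=g(X_{\rho_\omega\tau_0w},Y).
\]
Condition on $X,Y,h_1,\dots,h_M$. Each $g_\omega$ is then a fixed function on $\Acal(W)$, bounded by one. It has mean zero because $\Av_Wg=0$. Except with probability at most $2^{M-r}$, the $h_j$ are linearly independent, and then the $h_\omega$ form a copy of $(\Z/2\Z)^M$ acting freely on $W$. Proposition~\ref{prop:cube} shows that \eqref{eq:box} tends to zero as $r\to\infty$, uniformly in everything else. This proves \eqref{eq:oneset}.

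\medskip\noindent\emph{Step 2: covering $V$.} Discard the exceptional points in (i). Classify each remaining point $i$ by its part in (iii) and by the pattern of equalities among $\tau_1(i),\dots,\tau_M(i)$. Join distinct points $i,i'$ if $\tau_j(i)=\tau_{j'}(i')$ for some $j,j'\ge0$. This graph has maximum degree at most $M(M+1)$, so a greedy coloring refines the classification into at most $k_0=\ell M^M(M+1)^2$ classes containing no edge. Remove fewer than $2^r$ points from each class to make its size a multiple of $2^r$. We obtain disjoint separated sets $W_1,\dots,W_k$, with $k\le k_0$, that leave at most $\delta|V|+k_02^r$ points of $V$ uncovered.

Apply \eqref{eq:oneset} to these sets in turn. At a total cost of $2k_0\epsilon_r$, we may replace $f_0$ by $\bar f=\Av_{W_k}\cdots\Av_{W_1}f_0$. To compare $\bar f$ with $\Av_Vf_0$, replace $(X_{\tau_0},Y)$ by $(X_{\tau_0a},Y_b)$, now with $a,b$ uniform on $\Acal(V)$. By symmetry on $V$, $f_0(X_{\tau_0a},Y_{b\xi})=f_0(X_{\tau_0a\xi^{-1}b^{-1}},Y)$. Lemma~\ref{lem:pair}(a), applied on $V$ conditionally on the data, gives
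\begin{equation}\label{eq:young}
\E\big[(\bar f-\Av_Vf_0)(X_{\tau_0},Y)^2\big]\le\frac{\delta|V|+k_02^r+k_0+C_0}{|V|}\le\delta(1+k_02^r+k_0+C_0).
\end{equation}
Choose $r$ so that $2k_0\epsilon_r\le\epsilon/2$, and then $\delta$ so that the last bound is at most $\epsilon^2/4$. \qed

\section{Proofs of the theorems}\label{sec:proofs}

\subsection{Three reductions}\label{sec:reductions}

\paragraph{Contiguous alternatives.} Under (A), write $\E_0$ for expectation under the null law, and let $\Lambda$ be the density of the absolutely continuous part of the true law. Both laws are invariant under joint permutations of the pairs, so we may take $\Lambda$ symmetric. For $|F|\le1$ and $B>0$,
\[
\big|\E F-\E_0[\min(\Lambda,B)F]\big|\le1-\E_0\min(\Lambda,B).
\]
By contiguity, the right side tends to zero as $n\to\infty$ and then $B\to\infty$. It thus suffices to work under the null law with an extra factor that is a bounded symmetric function of $(X,Y)$.

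\paragraph{Quantile cells.} Let $\nu$ be a distribution on $\mathbb{R}$ and $k$ a positive integer. The quantiles of $\nu$ at levels $1/k,\dots,(k-1)/k$ split $\mathbb{R}$ into $2k-1$ consecutive \emph{cells}, some possibly empty. The even-numbered cells are single points, and the odd-numbered cells are open intervals of $\nu$-mass at most $1/k$. The relative order of two numbers is determined by their cell numbers, unless they share an odd-numbered cell.

\paragraph{Dependent pairs.} We use the following bound from the broken sample problem \citep[Theorem 1]{jiao2025}, which builds on \citet{bai2005}. Let $p$ be a density relative to the product of its marginals, with $\chi^2<\infty$ and maximal correlation $\rho<1$. Let $1=s_0>s_1=\rho\ge s_2\ge\cdots$ be the singular values of its kernel, so that $\sum_{j\ge1}s_j^2=\chi^2$. If $Z_1,Z_1',\dots,Z_N,Z_N'$ are independent draws from the respective marginals, then
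\begin{equation}\label{eq:broken}
\E\bigg(\frac1{N!}\sum_{\pi\in\Scal_N}\prod_{i}p(Z_{\pi(i)},Z_i')\bigg)^2\le\prod_{j\ge1}\frac1{1-s_j^2}\le\exp\Big(\frac{\chi^2}{1-\rho^2}\Big).
\end{equation}

\begin{lemma}\label{lem:dep}
Let the pairs $(X_i,Y_i)$ be independent with common marginals, each having density either $1$ or $p$ relative to the product of those marginals. Let $\E_0$ refer to the case where all the densities are $1$. Let $g$ take values in $[0,1]$ and be symmetric on $V$ and on $V^c$. For $\tau\in\Scal_n$, put $G=g(X_\tau,Y)$ and
\[
\Delta=\max\Big\{\fix(\tau)\chi^2,\ \frac{(1+\chi^2)^2-1}{1-\rho^2}\Big\}.
\]
Then $|\E G-\E_0G|\le25\sqrt{e^\Delta-1}$ and $\E G\le e^\Delta(\E_0G)^{2^{-25}}$.
\end{lemma}
\begin{proof}
We change all the densities to $1$ in $25$ steps. At each step, the expectations $\E'$ before and $\E''$ after will satisfy $\E'G=\E''[G\Lambda]$ for some $\Lambda\ge0$ with $\E''\Lambda=1$ and $\E''\Lambda^2\le e^\Delta$. Both conclusions then follow from Cauchy--Schwarz.

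The first step treats the fixed points of $\tau$, with $\Lambda$ the likelihood ratio. Color the other points with three colors so that $i$ and $\tau(i)$ always differ, and intersect the color classes with $V$ and $V^c$. Take the resulting six sets in turn, and split each into four sets $I$ according to the current densities $p_1$ at $i$ and $p_2$ at $\tau(i)$. For each $I$, one step changes the densities on $I\cup\tau I$ to $1$.

Since $I\cap\tau I=\emptyset$, the variables
\[
Z_i=(X_{\tau(i)},Y_i),\qquad Z_i'=(Y_{\tau(i)},X_i),\qquad i\in I,
\]
form i.i.d.\ pairs, independent of the remaining data. Their density relative to the product of their marginals is $p_1\otimes p_2$. This density has maximal correlation at most $\rho$ and $\chi^2$-divergence at most $(1+\chi^2)^2-1$. As $G$ is invariant under permuting the $Z_i$, we may average the likelihood ratio over these permutations. The bound on its second moment is then \eqref{eq:broken}.
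\end{proof}

\subsection{Proof of Theorem~\ref{thm:set}}

We first show that for all symmetric $f_0,\dots,f_M$ with values in $[-1,1]$,
\begin{equation}\label{eq:products}
\E\prod_{j=0}^Mf_j(X_{\tau_j},Y)-\E\Big[f_0(X,Y)\prod_{j=1}^M\Av_{[n]}f_j(X_{\tau_j},Y)\Big]\to0 .
\end{equation}
The second term is the first with each $\tau_j$, $j\ge1$, replaced by $\tau_j^*$. Under a null law, \eqref{eq:products} follows by applying Proposition~\ref{prop:rematch} with $V=[n]$, letting each $j\ge1$ in turn play the role of the index $0$. Case (A) follows by absorbing the extra factor into $f_0$.

For (B), fix $0<\theta<1/(4M+4)$. For large $n$, $p'=1+(p-1)/\theta$ is a density with the same marginals as $p$, and $p=(1-\theta)+\theta p'$. We may thus generate the data by choosing a set $\mathcal D$ that contains each index independently with probability $\theta$, and then drawing from $p'$ on $\mathcal D$ and from the product of the marginals elsewhere. Condition on $\mathcal D$. With probability tending to one, $|\mathcal D|\le2\theta n$. In that case
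\[
V=\{i:\tau_j(i)\notin\mathcal D\text{ for }j=0,\dots,M\}
\]
satisfies $|V^c|\le2(M+1)\theta n\le n/2$. The variables $Y_i$ for $i\in V$ are i.i.d.\ and independent of all the others, and so are the $X_i$ for $i\in\bigcup_j\tau_jV$. Proposition~\ref{prop:rematch} therefore lets us replace each $f_j$, $j\ge1$, by $\Av_Vf_j$, with total error $o(1)$.

It remains to bound the mean of $g_j(X_{\tau_j},Y)$, where $g_j=|\Av_Vf_j-\Av_{[n]}f_j|/2$. This function is symmetric on $V$ and on $V^c$. If all the pairs had density $1$, Lemma~\ref{lem:pair}(a), used as in \eqref{eq:young}, would bound the mean by $\frac12\sqrt{(|V^c|+1+C_0)/n}$. For $p'$ we have $\rho^2\le\chi^2\le\|p-1\|_\infty^2/\theta^2$, and $\fix(\tau_j)\le\kappa$. Thus $\Delta\to0$ in Lemma~\ref{lem:dep}, and the same bound holds for the actual data up to $o(1)$. The left side of \eqref{eq:products} is therefore at most $M\sqrt{2(M+1)\theta}+o(1)$ in absolute value. Let $\theta\to0$.

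To pass to orderings, fix $k$ and form the quantile cells of the law $\nu$ of $T(x_\pi,y)$, with $\pi$ uniform on $\Scal_n$. These cells are unchanged when $x$ or $y$ is permuted, so the number of the cell containing $T(x,y)$ is a symmetric function. Applying \eqref{eq:products} to indicators shows that the vectors of cell numbers for $(\tau_j)$ and for $(\tau_j^*)$ have total variation distance $o(1)$. Given the data, the $T(X_{\tau_j^*})$ are independent, with laws bounded by $2\nu$. Hence two of the values $T(X),T(X_{\tau_1^*}),\dots,T(X_{\tau_M^*})$ share an odd-numbered cell with probability at most $M(M+1)/k$. Outside this event the cell numbers determine the ordering. Let $k\to\infty$. \qed

\subsection{Proofs of Theorems~\ref{thm:q} and~\ref{thm:cons}}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
By polynomial approximation, it suffices to take $\phi(u)=u^M$. Draw $\sigma_1,\dots,\sigma_M$ independently from $q$. Then
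\[
\E P^M=\PP{T(X_{\sigma_0^{-1}\sigma_j})\ge T(X)\text{ for }j=1,\dots,M}.
\]
The same formula gives $\E(P^*)^M$ if each $\sigma_0^{-1}\sigma_j\ne\Id$ is replaced by $\pi_{\sigma_j}$. Let $w_n\to\infty$ so slowly that $\kappa'=w_n(1+\kappa(q))$ is still $o(n)$ and, in case (B), still satisfies $\kappa'\|p-1\|_\infty^2\to0$. By Markov's inequality, with probability tending to one, any two distinct permutations among $\sigma_0,\dots,\sigma_M$ have at most $\kappa'$ agreements. Condition on the draws, delete repetitions, and apply Theorem~\ref{thm:set}. The converse was proved in Example~\ref{ex:nec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $\sigma\sim q$ be independent of $\sigma_0$, and put $\tau=\sigma_0^{-1}\sigma$. Then
\[
\E[P-q(\sigma_0)]=\PP{\tau\ne\Id,\ T(X_\tau)\ge T(X)},\qquad\E\big[\fix(\tau)\One{\tau\ne\Id}\big]=\kappa(q).
\]
By Markov's inequality, it suffices to show that $\PP{T(X_\tau)\ge T(X)}\to0$ for deterministic $\tau$ with $\fix(\tau)$ bounded. Regard $\Pfull$ as a symmetric function of the data, and choose $u_n\to0$ with $\PP{\Pfull>u_n}\to0$. If $T(X_\tau)\ge T(X)$, then $\Pfull(X_\tau,Y)\le\Pfull(X,Y)$. The event $\Pfull(X_\tau,Y)\le u_n$ has probability at most $u_n$ under independence, so Lemma~\ref{lem:dep} gives
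\[
\PP{T(X_\tau)\ge T(X)}\le\PP{\Pfull>u_n}+e^\Delta u_n^{2^{-25}}.
\]
Since $\Delta$ is bounded, this tends to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:venn}}

By Section~\ref{sec:reductions}, we work under a null law, with an extra bounded symmetric factor attached to $j=0$. Under a null law, the tuple $(X_{\sigma_0^{-1}\sigma_j},Y)_j$ is distributed as $(X_{\sigma_j},Y)_j$, and likewise for $\tilde\sigma$. We claim that
\begin{equation}\label{eq:vennprod}
\E\prod_jf_j(X_{\sigma_j},Y)-\E\prod_jf_j(X_{\tilde\sigma_j},Y)\to0
\end{equation}
whenever each $f_j$ is bounded by one and is symmetric on $V_J$ for every $J\ni j$.

Introduce the $\xi_J$ with $|V_J|\ge N_n$ one at a time. At the step for $J$, condition on the earlier ones, and let $\sigma_j'$ be the current permutations. Those with $j\in J$ still coincide with each other on $V_J$. Call one of them $\tau_0$. Then
\[
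\prod_{j\in J}f_j(X_{\sigma_j'},Y)=f(X_{\tau_0},Y)
\]
for a function $f$ that is symmetric on $V_J$, and introducing $\xi_J$ replaces $f$ by $\Av_{V_J}f$. If $J=\{0,\dots,M\}$, this leaves the expectation unchanged. Otherwise we apply Proposition~\ref{prop:rematch} with $V=V_J$. Each $f_j$ with $j\notin J$ is symmetric on the sets $V_J\cap V_{J'}$ with $J'\ni j$, which gives (iii) with bounded $\ell$.

To check (i), suppose that $\sigma_j'(i)=\tau_0(i)$ for some $i\in V_J$ and $j\notin J$. This coincidence must have been created by an earlier $\xi_{J'}$ with $j\in J'$ and $i\in V_{J'}$, which creates it with probability at most $1/|V_{J'}|$. The expected number of exceptional points is thus at most $2^{M+1}$. Since $|V_J|\to\infty$, (i) holds with probability tending to one. This proves \eqref{eq:vennprod}.

To pass to orderings, we use different cells for each pair $j\ne j'$. Let $V=\{i:\sigma_j(i)\ne\sigma_{j'}(i)\}$. Let $c_{jj'}(x,y)$ be the number of the cell containing $T(x,y)$, among the quantile cells of the law of $T(x_\pi,y)$ with $\pi$ uniform on $\Scal(V)$. Both $\sigma_j^{-1}\sigma_{j'}$ and $\tilde\sigma_j^{-1}\tilde\sigma_{j'}$ lie in $\Scal(V)$, so the $j$th and $j'$th data sets use the same cells, before and after re-matching. The function $c_{jj'}$ is symmetric on $V$ and on $V^c$, and every $V_J$ with $j\in J$ or $j'\in J$ lies in one of these two sets. Thus \eqref{eq:vennprod} applies to the joint law of all the cell numbers.

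Finally, $|V|\to\infty$, and $\sigma_j,\sigma_{j'}$ never agree on $V$. For odd $e$ we have $\Av_V\One{c_{jj'}=e}\le2/k$. Proposition~\ref{prop:rematch} then shows that $T(X_{\sigma_j})$ and $T(X_{\sigma_{j'}})$ share an odd-numbered cell with probability at most $2/k+o(1)$. Let $k\to\infty$. \qed

\section{Connections to the literature}

\subsection{Power with restricted permutations}

The large-sample power of the full test and the efficiency of Monte Carlo sampling were studied by \citet{hoeffding1952} and \citet{dwass1957}. Consistency and minimax results for uniform permutations are given by \citet{berrett2021}, \citet{dobriban2022} and \citet{kbw2022}.

The closest work on \eqref{eq:P} is by \citet{kimkim2026}. They characterize the distributions $q$ that attain optimal Pitman power for the two-sample difference in means, with an extension to asymptotically linear statistics, when the number of sampled permutations tends to infinity. Our results allow every symmetric statistic, a fixed number of permutations, and noncontiguous alternatives. The settings also differ in one respect. Their labels are in a fixed, sorted order, for which cyclic shifts fail their condition. We require exchangeable pairs, which one random reordering of the sample provides. The same distinction explains why Theorem~\ref{thm:set} is compatible with the power gains of \citet{koning2024}, whose subgroups are tailored to the design.

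\citet{domingo2025} prove that permuting bins of observations retains minimax rates for quadratic statistics. \citet{droz2018} uses characters of $\Scal_n$ to bound the covariance between the indicators produced by randomly conjugated cyclic shifts, in order to compute p-values quickly. Lemma~\ref{lem:pair} uses the same idea. Covariance bounds control averages over many permutations, but they do not determine the joint law of a fixed number of them, which is what the power of a small set requires.

\subsection{Mixing and multiple correlations}

Proposition~\ref{prop:cube} is a mixing statement of the kind studied for quasirandom groups by \citet{gowers2008}, \citet{tao2013} and \citet{bhr2022}. The passage to \eqref{eq:box} is the standard box-norm argument \citep{gowers2007}. What makes it applicable here is that separated sets yield commuting symmetries, even when the $\tau_j$ do not commute. The deepest external input is the inverse theorem (F3) of \citet{bklm2024}. The character bound (F2) rests on \citet{larsen2008}, and the pointwise bound in \eqref{eq:smooth} is a discrete reverse Poincar\'e inequality \citep{bgl2014}.

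\section{Conclusion}

For symmetric tests of independence, the validity of \eqref{eq:P} needs no structure in the permutations, and we have shown that Monte Carlo power needs very little. Up to signs, it is necessary and sufficient that distinct permutations rarely agree.

Two questions remain. The first is quantitative. The constants in (F3) are towers of exponentials, so our argument does not say how large $n$ must be, or how fast $M$ may grow in Theorem~\ref{thm:set}. The second concerns permutations chosen after looking at $Y$, as in stratified designs. Such permutations can outperform uniform sampling, and finding the best choice for a general statistic lies outside the results proved here.

\end{document}
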